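\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Sup}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf Exact Convergence and Sharp Error Bounds for Cooperative Online Field Mapping via Distributed Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot team can map a scalar field by fitting local Gaussian processes and tracking their product of experts through dynamic average consensus. The known guarantee for this method leaves a nonzero limiting error, and it needs a variance correction that is exponentially large in the size of the network. This letter proves that the limiting error is zero for every positive correction and all robot paths, although sampling never stops. The squared errors even have a finite sum. For $p$ robots, connectivity period $B$ and smallest weight $\varphi$, the worst-case sum has order $(Bp^2/\varphi)^2$ for bounded data. Under Gaussian noise and planned paths, its expected team average has order $Bp^2/\varphi$. Both orders are attained. On a compact workspace the convergence for bounded data is uniform and needs no correction at all. Guarantees are also given for arbitrary data and for sparse local models.
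\end{abstract}

\section{INTRODUCTION}

Teams of mobile robots are used to map fields such as light, temperature and gas concentration. A single robot sees only part of the workspace, so it has to obtain the rest of the map from its neighbors while new measurements keep arriving.

Gaussian process regression (GPR) \cite{GPML} suits this task because every prediction comes with a variance. The product of experts (PoE) \cite{poe} weights the local predictions by their inverse variances. It is a ratio of two network averages, and dynamic average consensus \cite{zhu} can track both with one exchange per sample.

However, the target moves after every sample, and a consensus filter generally lags behind a moving target. This letter determines whether the lag disappears and how much error accumulates on the way.

\subsection{Related Work}

The closest result is Theorem~1 of Ding, Zheng, Zhang and Liu \cite{ding}. Let $\sigma_f^2$, $\sigma_e^2$ and $\sigma_n^2$ be the prior variance, the noise variance and a correction added to the local variances. For bounded observations and predictions, that theorem bounds the limiting distance to the PoE mean $\tilde\mu$ by $\alpha+\beta|\tilde\mu|$, with positive constants $\alpha,\beta$, provided that
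\begin{equation}\label{old}
\sigma_n^2\ge\frac{\eta\,\sigma_f^4}{\sigma_e^2+\sigma_f^2},\qquad \eta=\frac{4(pB-1)}{\varphi^{0.5p(p+1)B-1}}.
\end{equation}
(We have supplied the absolute value on $\tilde\mu$.) It gives zero error only when the local models eventually stop changing.

Consensus-based aggregation of Gaussian processes appears earlier in \cite{lederer} and \cite{yuan}. Yuan and Zhu \cite{yuan} obtain asymptotic consensus for experts that use only the nearest sample, and they already exploit the monotonicity of the local precisions. Refs.~\cite{zobeidi}, \cite{rao} and \cite{king} target a centralized sparse posterior by exchanging statistics at pseudo-points, in the last two cases over several rounds per sampling step. These works concern other local models or other messages. We know of no result that removes the error floor or condition \eqref{old} for the method of \cite{ding}.

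Several of our tools are known. The rank-one update and the deletion step are those of Csat\'o and Opper \cite{csato}, and the innovation identities are standard in Kalman filtering. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{noot} proved that static averaging takes time of order $Bp^2/\varphi$. We use their cut argument and a variant of their slow network. To obtain entrywise estimates without a logarithmic loss we use a Nash inequality, as is done for time-inhomogeneous Markov chains in \cite{saloff}; see also \cite{sauerwald}. One step uses the information gain bound of \cite{srinivas}.

\subsection{Main Contributions}
\begin{itemize}
\item Under the assumptions of \cite{ding}, with \eqref{old} removed and the algorithm unchanged, the error is square summable. Hence $\alpha$ and $\beta$ can both be replaced by zero. The network constant drops from $\eta$ to $7Bp^2/\varphi$. On compact workspaces the convergence is uniform and holds also for $\sigma_n=0$ (Theorem~\ref{main}).
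\item The boundedness assumption is removed in two ways. For any data of bounded mean square, the average error over $T$ steps is $\mathcal O(T^{-1/2})$ when $\sigma_n>0$ (Theorem~\ref{any}). Under Gaussian noise the error vanishes almost surely (Theorem~\ref{noise}).
\item The guarantees extend to sparse local models of bounded size (Theorem~\ref{sparse}).
\item Matching lower bounds show that the dependence on $p$, $B$, $\varphi$ and $T$ cannot be improved for this algorithm (Theorem~\ref{lower}).
\end{itemize}

\section{Preliminaries and System Modeling}

\subsection{Problem Statement}

\textbf{(Network Model)} The robots form the set $V=\{1,\dots,p\}$, $p\ge2$. At time $t\ge1$, robot $i$ gives weight $a_{ij,t}\ge0$ to the state of robot $j$. Write $A(t)=[a_{ij,t}]$ and $E(t)=\{(i,j):i\ne j,\ a_{ij,t}>0\}$.

\textbf{(Observation Model)} Robot $i$ is at $x_{i,t}\in\mX\subset\mathbb R^{n_x}$ and records $y_{i,t}=f(x_{i,t})+e_{i,t}$, where $f$ is the unknown field. Unless Assumption~\ref{A4} is invoked, nothing is assumed about $f$ or the noise. The results then hold for each individual run, so paths and links may depend on the data.

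\subsection{Gaussian Process Regression}

All robots use a zero-mean prior with a positive semidefinite kernel $\kappa$ satisfying $0<\kappa(x,x)\le\sigma_f^2$, and a noise parameter $\sigma_e>0$. The main example is the squared exponential (SE) kernel
\[
\kappa(x,x')=\sigma_f^2\exp\Big(-\sum_{k=1}^{n_x}(x_k-x_k')^2/\ell_k^2\Big).
\]
Let $\bX$ and $\bY$ collect the first $t$ positions and readings of robot $i$, and let $K$ denote Gram matrices. The local mean and variance are
\begin{align*}
\mu_{i,t}(x)&=K(x,\bX)[K(\bX,\bX)+\sigma_e^2I]^{-1}\bY,\\
\Sigma_{i,t}(x)&=\kappa(x,x)-K(x,\bX)[K(\bX,\bX)+\sigma_e^2I]^{-1}K(\bX,x).
\end{align*}

\subsection{Recursive update for streaming data}

Let $\mH$ be the reproducing kernel Hilbert space of $\kappa$, and put $\kappa_x=\kappa(\cdot,x)$. We drop the robot index here. One has $\Sigma_t(x)=\langle\kappa_x,P_t\kappa_x\rangle$, where
\begin{equation}\label{info}
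P_t^{-1}=I+\sigma_e^{-2}\sum_{s\le t}\kappa_{x_s}\otimes\kappa_{x_s},\qquad
\mu_t=\sigma_e^{-2}P_t\sum_{s\le t}y_s\kappa_{x_s}.
\end{equation}
In this notation the recursion of \cite{csato}, which is the one used in \cite{ding}, starts from $\mu_0=0$, $P_0=I$ and reads
\begin{equation}\label{rec}
\mu_t=\mu_{t-1}+z_tg_t,\qquad P_t=P_{t-1}-g_t\otimes g_t,
\end{equation}
with
\[
u_t=\Sigma_{t-1}(x_t),\qquad
g_t=\frac{P_{t-1}\kappa_{x_t}}{\sqrt{\sigma_e^2+u_t}},\qquad
z_t=\frac{y_t-\mu_{t-1}(x_t)}{\sqrt{\sigma_e^2+u_t}}.
\]
The mean at $x$ moves by $z_tg_t(x)$ while the variance falls by $g_t(x)^2$. The variance can fall by at most $\sigma_f^2$ over the whole mission, and this limits the movement of the mean.

\section{Exact Convergence of Consensus-based Gaussian Process Regression}

\subsection{Distributed posterior update}

Fix a test point $x^*\in\mX$, which is omitted when no confusion arises, and a correction $\sigma_n\ge0$. The operator $\Delta$ is the backward difference in time. The local precision and the reference input are
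\[
w_{i,t}=\frac1{\Sigma_{i,t}+\sigma_n^2},\qquad r_{i,t}=(w_{i,t}\mu_{i,t},\ w_{i,t}).
\]
They are finite even for $\sigma_n=0$, by \eqref{info}. Their averages over $i$ are denoted by $\bar w_t$ and $\bar r_t$. The method of \cite{ding} starts from the common value $\xi_{i,1}=r_{i,0}$ and computes, for $t\ge1$,
\begin{equation}\label{dac}
\xi_{i,t+1}=\sum_{j}a_{ij,t}\xi_{j,t}+\Delta r_{i,t},\qquad
\mu^{[D]}_{i,t}=\frac{\xi^{[1]}_{i,t+1}}{\xi^{[2]}_{i,t+1}},\qquad
\Sigma^{[D]}_{i,t}=\frac1{\xi^{[2]}_{i,t+1}}.
\end{equation}
The centralized PoE mean, the corresponding normalized variance and the error are
\[
\tilde\mu_t=\frac{\sum_jw_{j,t}\mu_{j,t}}{\sum_jw_{j,t}},\qquad
\tilde\Sigma_t=\frac1{\bar w_t},\qquad
\eps_{i,t}=\mu^{[D]}_{i,t}-\tilde\mu_t.
\]

\subsection{Error bounds for bounded data}

The following three assumptions are those of \cite{ding}.

\begin{Sup}\label{A1}
(Connectivity). For some integer $B\ge1$, the union of any $B$ consecutive edge sets $E(t)$ is a strongly connected graph on $V$.
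\end{Sup}
\begin{Sup}\label{A2}
(Weights). Each $A(t)$ is doubly stochastic. Its diagonal entries and its nonzero off-diagonal entries are at least $\varphi>0$.
\end{Sup}
\begin{Sup}\label{A3}
(Bounded Data). For all $i$, $t$ and $x\in\mX$, $|y_{i,t}|\le\bar y$ and $|\mu_{i,t}(x)|\le\bar\mu$.
\end{Sup}

Since $\Delta w_{i,t}\ge0$, induction gives $\xi^{[2]}_{i,t}\ge\bar w_0>0$. Thus \eqref{dac} is never singular, whatever the value of $\sigma_n$. Put
\[
\eta_*=\frac{7Bp^2}{\varphi},\qquad \theta=\frac{\sigma_f^2}{\sigma_n^2}\in(0,\infty].
\]

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold and let the robots run \eqref{rec} and \eqref{dac} along arbitrary paths. Then the following statements hold for every $i\in V$.

(a) For every $\sigma_n>0$ and $x^*\in\mX$,
\begin{equation}\label{l2}
\Big(\sum_{t=1}^\infty\eps_{i,t}(x^*)^2\Big)^{1/2}\le
4\eta_*\frac{\sigma_f}{\sigma_e}(\bar y+\bar\mu)+8\bar\mu\sqrt{\eta_*\log(1+\theta)}.
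\end{equation}
In particular, $\mu^{[D]}_{i,t}(x^*)-\tilde\mu_t(x^*)\to0$.

(b) If $\mX$ is compact and $\kappa$ is continuous, then $\sup_{x\in\mX}|\eps_{i,t}(x)|\to0$ for every $\sigma_n\ge0$.

(c) Let $\kappa$ be the SE kernel and $\mX$ a box with side lengths $D_k$. For every $\sigma_n\ge0$, \eqref{l2} holds with its last term replaced by $C_0\bar\mu\eta_*$, where $C_0$ depends only on $\mX$, $\kappa$ and $\sigma_e$. Moreover, with $R=\min\{p,1+\theta\}$ and $\Lambda=\prod_k(1+2\sqrt2D_k/\ell_k)$,
\begin{equation}\label{sup}
\Big(\sum_{t=1}^\infty\sup_{x\in\mX}\eps_{i,t}(x)^2\Big)^{1/2}\le4\eta_*R\sqrt\Lambda\,\frac{\sigma_f}{\sigma_e}(\bar y+3\bar\mu).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Part D of the Appendix.
\end{IEEEproof}

If $M$ is the right side of \eqref{l2}, the error exceeds a tolerance $\delta$ on at most $M^2/\delta^2$ steps of an unending mission. For comparison, the experiment in \cite{ding} has $p=5$, $\varphi=0.1$, $\sigma_f^2=1$ and $\sigma_e^2=\sigma_n^2=0.1$. Even with $B=1$ one has $\eta=1.6\times10^{15}$, so \eqref{old} asks for $\sigma_n^2>10^{15}$. Theorem~\ref{main} covers the value $0.1$ that was actually used, and $\eta_*=1750B$.

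\subsection{Error bounds without bounded data}

Assumption~\ref{A3} fails almost surely under Gaussian noise. Also, contrary to a remark in \cite{ding}, its second condition does not follow from its first (Theorem~\ref{lower}(c)). The next result assumes nothing about the data.

\begin{theorem}\label{any}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\sigma_n\ge0$. Put
\[
\bar y_T^2=\max_j\frac1T\sum_{t\le T}y_{j,t}^2,\qquad
L_T=\log\big(1+\min\{\theta,\ T\sigma_f^2/\sigma_e^2\}\big).
\]
Then, for all $i$, $x^*$ and $T$,
\[
\frac1T\sum_{t=1}^T|\eps_{i,t}|\le4\eta_*\frac{\sigma_f}{\sigma_e}(1+2L_T)\frac{\bar y_T}{\sqrt T},
\qquad
\sum_{t=1}^\infty|\Sigma^{[D]}_{i,t}-\tilde\Sigma_t|\le4\eta_*\sigma_f^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Part E of the Appendix.
\end{IEEEproof}

More can be said when the noise is random and the paths are planned, as they are in the experiment of \cite{ding}.

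\begin{Sup}\label{A4}
(Gaussian Noise). The positions and the matrices $A(t)$ are deterministic. The $e_{i,t}$ are independent $\mathcal N(0,\sigma_e^2)$ variables. Either $f\in\mH$ is fixed and $\nu=\max\{1,\|f\|_\mH\}$, or $f$ is drawn from the prior independently of the noise and $\nu=1$.
\end{Sup}

\begin{theorem}\label{noise}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold, and fix $x^*$. If $\sigma_n>0$, then
\begin{equation}\label{ms}
\frac1p\sum_{i=1}^p\sum_{t=1}^\infty\E\,\eps_{i,t}^2\le\eta_*\nu^2\sigma_f^2(1+\theta)^2 .
\end{equation}
If $\sigma_n=0$ and $\kappa$ is the SE kernel on a box, the left side is still finite. In both cases $\eps_{i,t}\to0$ almost surely. In the second case, if $x^*$ is a cluster point of the position sequence of at least one robot, then $\mu^{[D]}_{i,t}(x^*)\to f(x^*)$ in mean square for every robot $i$.
\end{theorem}
\begin{IEEEproof}
See Part F of the Appendix.
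\end{IEEEproof}

The last statement is the reason to allow $\sigma_n=0$. With a positive correction, a robot that knows nothing about $x^*$ keeps a share of at least $1/(p(1+\theta))$ in the PoE forever.

\section{Distributed Sparse Gaussian Process Approximation}

To limit memory, a robot may delete one stored point after the update \eqref{rec}. Let $\Pi$ be the orthogonal projection in $\mH$ onto the span of $\kappa_x$ over the remaining stored points $x$. The deletion step of \cite{csato}, which \cite{ding} writes in coordinates, is
\begin{equation}\label{del}
\mu\leftarrow\Pi\mu,\qquad I-P\leftarrow\Pi(I-P)\Pi .
\end{equation}
Theorem~1 of \cite{ding} does not cover this step. Here we form $r_{i,t}$ and the PoE \emph{after} the deletion, whereas Algorithm~1 of \cite{ding} forms them before it. Call a step a \emph{swap} if the deleted point is not the newest one.

\begin{theorem}\label{sparse}
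Let the robots apply \eqref{del} with any rule for choosing the deletions.

(a) If there are no swaps, Theorem~\ref{main}(a),(b) and Theorem~\ref{any} hold unchanged.

(b) Let Assumptions \ref{A1}--\ref{A3} hold and $\sigma_n>0$. In the output $\mu^{[D]}_{i,t}$, replace the denominator by $\max\{\xi^{[2]}_{i,t+1},(\sigma_f^2+\sigma_n^2)^{-1}\}$. If each robot makes at most $S_T$ swaps up to time $T$, then
\[
\Big(\sum_{t=1}^T\eps_{i,t}^2\Big)^{1/2}\le\eta_*(1+\theta)\Big(\frac{\sigma_f}{\sigma_e}(\bar y+\bar\mu)+5\bar\mu\Big)\sqrt{1+S_T}.
\]
\end{theorem}
\begin{IEEEproof}
See Part G of the Appendix.
\end{IEEEproof}

Part (a) includes the rule that keeps a new point $x$ only if $\kappa_x$ is farther than a fixed threshold from the stored span \cite{csato}, \cite{engel}. For a continuous kernel on a compact workspace, the stored $\kappa_x$ are then separated points of a compact set, so their number is bounded. Exact convergence to the PoE of the sparse models is therefore compatible with bounded memory and bounded work per step. By part (b), the time-averaged squared error vanishes whenever $S_T=o(T)$.

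\section{Worst-case Results}

This section shows that the bounds are attained by the SE kernel in one dimension.

\begin{theorem}\label{lower}
Let $\mX=[-1,1]$ and $\kappa(x,x')=\sigma_f^2e^{-(x-x')^2}$. There is an absolute constant $c>0$ such that, for all $p\ge2$, $B\ge1$, $0<\varphi\le1/3$ and $\sigma_n\ge0$, some network satisfying Assumptions \ref{A1} and \ref{A2} has properties (a) and (b).

(a) For all $\bar y,\bar\mu>0$ and all sufficiently large $T$, there is a run satisfying Assumption~\ref{A3} with
\[
\Big(\sum_{t\le T}\eps_{1,t}(1)^2\Big)^{1/2}\ge\frac1{\sqrt T}\sum_{t\le T}|\eps_{1,t}(1)|\ge c\,\eta_*\frac{\sigma_f}{\sigma_e}\bar y .
\]

(b) There are a field and paths satisfying Assumption~\ref{A4} with $\nu=1$ and
\[
\frac1p\sum_i\sum_t\E\,\eps_{i,t}(0)^2\ge c\,\eta_*\frac{\sigma_f^6}{(\sigma_f^2+\sigma_e^2)^2}.
\]

(c) Separately, let $p=2$, $a_{ij,t}=1/2$ and $\sigma_n>0$. There is a run with $|y_{i,t}|\le1$ in which both $\mu_{1,t}(1)$ and $\eps_{1,t}(1)$ are unbounded.
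\end{theorem}
\begin{IEEEproof}
See Part H of the Appendix.
\end{IEEEproof}

For $\bar\mu\le\bar y$, part (a) matches the leading term of \eqref{l2} up to an absolute constant. For fixed $\sigma_n>0$ it also matches the rate $\eta_*/\sqrt T$ of Theorem~\ref{any}. By H\"older's inequality, it rules out a bound like \eqref{l2} for any exponent below $2$. Part (b) matches the network dependence of \eqref{ms}. Part (c) shows that the time average in Theorem~\ref{any} cannot be replaced by the error at the last step.

\section{CONCLUSIONS}

Consensus-based Gaussian process mapping tracks the centralized PoE with vanishing error while sampling continues, and no large variance correction is needed. The accumulated squared error is finite, and its dependence on the network is determined up to constant factors. The numerical constants have not been optimized and are conservative for short missions. The lower bounds concern recursion \eqref{dac}, not all possible protocols. Convergence under compression rules that swap points at a positive rate is not established here.

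\section*{APPENDIX: Proofs}

For sequences $(h_n)_{n\ge0}$ and $(v_s)_{s\ge1}$, write $(h*v)_t=\sum_{s=1}^th_{t-s}v_s$. We repeatedly use Young's inequality $\|h*v\|_m\le\|h\|_1\|v\|_m$, $m\ge1$. Let $\Phi(t,s)=A(t)\cdots A(s+1)$, $\Phi(t,t)=I$, and $\Psi_{ij}(t,s)=\Phi_{ij}(t,s)-1/p$. All robots start from $\bar r_0$, so \eqref{dac} gives
\begin{equation}\label{unroll}
\xi_{i,t+1}=\bar r_0+\sum_{s=1}^t\sum_j\Phi_{ij}(t,s)\Delta r_{j,s}
=\bar r_t+\sum_{s=1}^t\sum_j\Psi_{ij}(t,s)\Delta r_{j,s}.
\end{equation}

\subsection*{A. The network}

\begin{lemma}\label{net}
Under Assumptions \ref{A1} and \ref{A2} there is a nonincreasing sequence $h^0_n\ge0$, depending only on $p,B,\varphi$, such that
\[
p\,|\Psi_{ij}(t,s)|\le h^0_{t-s},\qquad \sum_{n\ge0}h^0_n\le\frac{\eta_*}3,\qquad
p\sum_{t\ge s}\sum_i\Psi_{ij}(t,s)^2\le\frac{4\eta_*}{25}.
\]
\end{lemma}
\begin{IEEEproof}
The assumptions force $\varphi\le1/2$. For a probability vector $v$ put $U(v)=\|v-\one/p\|^2\le1$. For doubly stochastic $A$,
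\begin{equation}\label{dec}
U(v)-U(Av)=\sum_i\sum_{k<l}a_{ik}a_{il}(v_k-v_l)^2 .
\end{equation}

\emph{Step 1: one window (the cut argument of \cite{noot}).} Relabel so that $v_1\ge\dots\ge v_p$. Put $\delta_m=v_m-v_{m+1}$ and $\mathcal E=\sum_{m<p}\delta_m^2$. Apply $B$ consecutive matrices to $v$. Let $v(t)$ be the vector just before step $t$, and let $t_m$ be the first of these steps with an edge between $\{1,\dots,m\}$ and its complement.

The first $m$ entries of $v(t_m)$ are at least $v_m$, and the others are at most $v_{m+1}$. Fix $t$ and $k<l$, and consider the indices $m\in[k,l)$ with $t_m=t$. If there are any, using the smallest and the largest shows that $v_k(t)-v_l(t)$ is at least the sum of their $\delta_m$. Hence, in all cases,
\[
(v_k(t)-v_l(t))^2\ge\sum_{k\le m<l,\ t_m=t}\delta_m^2 .
\]
By double stochasticity, the cut $m$ is crossed in both directions at time $t_m$. So two rows of $A(t_m)$ put weight at least $\varphi$ on each side, and
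\[
\sum_i\sum_{k\le m<l}a_{ik,t_m}a_{il,t_m}\ge2\varphi(1-\varphi)\ge\varphi .
\]
Summing \eqref{dec} over the window shows that $U$ decreases by at least $\varphi\mathcal E$.

\emph{Step 2: two lower bounds for $\mathcal E$.} The spectral gap of the path Laplacian gives $\mathcal E\ge4\sin^2(\pi/2p)\,U\ge8U/p^2$. Next put $v'_m=v_m-v_p\ge0$. Since $\sum_m v'_m\le1$, we have $U\le\|v'\|^2\le v'_1$, and
\[
(v'_1)^{3/2}=\sum_{m<p}\big[(v'_m)^{3/2}-(v'_{m+1})^{3/2}\big]\le\tfrac32\sum_{m<p}\sqrt{v'_m}\,\delta_m\le\tfrac32\sqrt{\mathcal E}.
\]
This yields the Nash inequality $\mathcal E\ge4U^3/9$.

\emph{Step 3: iteration.} The map $F(b)=b-\varphi\max\{4b^3/9,\,8b/p^2\}$ is nondecreasing on $[0,1]$, and $0\le F(b)\le b$ there. Put $b_0=1$ and $b_{m+1}=F(b_m)$. After $n$ consecutive matrices, $U\le b_{\lfloor n/B\rfloor}$. The function $J(b)=\min\{9/(4b^2),\,p^2/8\}$ is nonincreasing, and $\varphi b_m=(b_m-b_{m+1})J(b_m)$. Therefore
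\[
\sum_{m\ge0}b_m\le\frac1\varphi\int_0^\infty J(b)\,db=\frac{3p}{2\sqrt2\,\varphi}.
\]
The third claim follows, because its left side is at most $pB\sum_mb_m$ and $3/(2\sqrt2)<28/25$.

Finally, let $n=t-s$ and $m=\lfloor n/2B\rfloor$. Write $\Phi(t,s)=\Phi''\Phi'$ with at least $mB$ matrices in each factor. Then $\Psi_{ij}(t,s)$ is the inner product of the centered $i$th row of $\Phi''$ and the centered $j$th column of $\Phi'$. Transposing and reversing the matrices preserves the assumptions, so both vectors have squared norm at most $b_m$. Take $h^0_n=p\,b_{\lfloor n/2B\rfloor}$. Its sum is at most $3Bp^2/(\sqrt2\varphi)\le\eta_*/3$.
\end{IEEEproof}

\subsection*{B. A single robot}

\begin{lemma}\label{loc}
For each robot, all data and all $\sigma_n\ge0$:
\begin{enumerate}
\item[(i)] $\sum_t\langle g_t,\psi\rangle^2\le\|\psi\|^2$ for $\psi\in\mH$, and $\log(w_T/w_0)\le L_T$.
\item[(ii)] $\Delta(w\mu)_t=w_{t-1}g_t(x^*)z_t+\mu_t\Delta w_t$, and $w_{t-1}^2g_t(x^*)^2\le w_{t-1}w_tg_t(x^*)^2=\Delta w_t$.
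\item[(iii)] $\Delta w_t/w_t\le g_t(x_t)/\sqrt{\sigma_e^2+u_t}$.
\item[(iv)] $\sum_{t\le T}z_t^2\le\sigma_e^{-2}\sum_{t\le T}y_t^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (i), note that $\sum_{t\le T}g_t\otimes g_t=I-P_T\preceq I$. Also $w_T/w_0\le1+\theta$, and $w_T/w_0\le\Sigma_0/\Sigma_T\le1+T\sigma_f^2/\sigma_e^2$ by \eqref{info}. Part (ii) is immediate from \eqref{rec}. For (iii), the Cauchy--Schwarz inequality for the form $P_{t-1}$ gives
\[
\frac{\Delta w_t}{w_t}\le\frac{g_t(x^*)^2}{\Sigma_{t-1}(x^*)}\le\frac{\langle\kappa_{x_t},P_{t-1}\kappa_{x_t}\rangle}{\sigma_e^2+u_t}=\frac{g_t(x_t)}{\sqrt{\sigma_e^2+u_t}}.
\]
For (iv), fix the positions. Then $z=Q\bY$ for a triangular matrix $Q$. Under the Gaussian prior model the $z_t$ are the standardized innovations, so
\begin{equation}\label{white}
Q\,[K(\bX,\bX)+\sigma_e^2I]\,Q^T=I .
\end{equation}
This matrix identity does not involve $\bY$, and it gives $Q^TQ\preceq\sigma_e^{-2}I$.
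\end{IEEEproof}

\subsection*{C. The ratio of the consensus states}

The next lemma is the main estimate. It involves only relative changes of the precision, which is why its constants do not depend on $\sigma_n$. Define
\[
\zeta_s^2=\frac1p\sum_jz_{j,s}^2,\qquad d_s=\frac1{\bar w_{s-1}}-\frac1{\bar w_s},\qquad q_s=\frac{\Delta\bar w_s}{\bar w_s}.
\]
Telescoping, together with $q_s\le\log(\bar w_s/\bar w_{s-1})$ and Lemma~\ref{loc}(i), gives
\begin{equation}\label{budget}
\sum_{s\ge1}d_s\le\sigma_f^2,\qquad \sum_{s\le T}q_s\le L_T\le\log(1+\theta).
\end{equation}
Put $\tau=\lfloor2\eta_*/3\rfloor$ and $h_n=h^0_n+1_{\{n<\tau\}}$. Then $\|h\|_1\le\eta_*$. Since $h^0$ is nonincreasing, $h^0_n\le\eta_*/(3(\tau+1))\le1/2$ for $n\ge\tau$.

\begin{lemma}\label{ratio}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix $i,t,x^*$ and put $t_0=\max\{t-\tau,0\}$. There are weights $\omega_{j,s}\ge0$, $1\le s\le t$, determined by the precisions and the network, such that $\sum_{j,s}\omega_{j,s}\le\min\{1,(h*q)_t\}$ and
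\begin{align}
|\eps_{i,t}|&\le4\sqrt{(h*\zeta^2)_t\,(h*d)_t}+4\sum_{j,s}\omega_{j,s}|\mu_{j,s}-\tilde\mu_{t_0}|,\label{master}\\
|\Sigma^{[D]}_{i,t}-\tilde\Sigma_t|&\le4(h*d)_t.\label{mastervar}
\end{align}
\end{lemma}
\begin{IEEEproof}
We compare both $\xi_{i,t+1}$ and $\bar r_t$ with $\bar r_{t_0}$. By \eqref{unroll}, each has the form
\[
(\chi_1,\chi_2)=\bar r_{t_0}+\frac1p\sum_{j,s}c_{j,s}\Delta r_{j,s},\qquad |c_{j,s}|\le h_{t-s}.
\]
In the first case $c_{j,s}=p\Phi_{ij}(t,s)-1_{\{s\le t_0\}}$, and in the second $c_{j,s}=1_{\{s>t_0\}}$. Put
\[
W=\bar w_{t_0},\qquad Z=\frac1p\sum_{j,s}|c_{j,s}|\Delta w_{j,s}.
\]
In the second case $\chi_2=W+Z$. In the first case $\chi_2=W+Z-2Z_-$, where $Z_-\le Z$ is the contribution of the negative coefficients to $Z$. These occur only for $s\le t_0$ and have size at most $1/2$, so $Z_-\le W/2$. Hence $3Z_-\le W+Z$. In summary,
\begin{equation}\label{den}
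\chi_2\ge(W+Z)/\varrho,\qquad\text{with $\varrho=3$ in the first case and $\varrho=1$ in the second.}
\end{equation}

Next put $W_s=W+\sum_{l=1}^sh_{t-l}\Delta\bar w_l$ for $0\le s\le t$. Then $W+Z\le W_t$. Also $W_s\ge\bar w_s$: for $s\le t_0$ this follows from $W\ge\bar w_s$, and for $s>t_0$ from $h_{t-l}\ge1$ when $l>t_0$. Consequently
\begin{align}
\frac Z{W+Z}&\le\frac{W_t-W}{W_t}\le\min\{1,(h*q)_t\},\label{Z1}\\
\frac Z{W(W+Z)}&\le\frac1{W_0}-\frac1{W_t}=\sum_{s=1}^t\frac{h_{t-s}\Delta\bar w_s}{W_{s-1}W_s}\le(h*d)_t.\label{Z2}
\end{align}

Since $\bar r_{t_0}=(W\tilde\mu_{t_0},W)$, Lemma~\ref{loc}(ii) gives
\[
\chi_1-\tilde\mu_{t_0}\chi_2=\frac1p\sum_{j,s}c_{j,s}\big[w_{j,s-1}g_{j,s}z_{j,s}+(\mu_{j,s}-\tilde\mu_{t_0})\Delta w_{j,s}\big].
\]
By the same lemma and Cauchy--Schwarz, the terms containing $z$ sum to at most $\sqrt{(h*\zeta^2)_tZ}$ in absolute value. Using \eqref{den} and \eqref{Z2}, we obtain
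\begin{align*}
\Big|\frac{\chi_1}{\chi_2}-\tilde\mu_{t_0}\Big|&\le\varrho\sqrt{(h*\zeta^2)_t(h*d)_t}
+\varrho\sum_{j,s}\frac{|c_{j,s}|\Delta w_{j,s}}{p(W+Z)}|\mu_{j,s}-\tilde\mu_{t_0}|,\\
\Big|\frac1{\chi_2}-\frac1W\Big|&\le\frac Z{W\chi_2}\le\varrho\,(h*d)_t .
\end{align*}
Add the two cases. Let $\omega$ be the average of the two arrays $|c_{j,s}|\Delta w_{j,s}/(p(W+Z))$ with proportions $3/4$ and $1/4$. Its sum is bounded by \eqref{Z1}.
\end{IEEEproof}

\subsection*{D. Proof of Theorem~\ref{main}}

Assumption~\ref{A3} gives $|z_{j,s}|\le\bar z:=(\bar y+\bar\mu)/\sigma_e$ and $|\tilde\mu_{t_0}|\le\bar\mu$. By \eqref{master},
\begin{equation}\label{bdd}
|\eps_{i,t}|\le4\bar z\sqrt{\eta_*(h*d)_t}+8\bar\mu\min\{1,(h*q)_t\}.
\end{equation}

(a) By \eqref{budget}, the first term has $\ell^2$ norm at most $4\bar z\eta_*\sigma_f$. Since $\min\{1,v\}^2\le v$, the second has $\ell^2$ norm at most $8\bar\mu\sqrt{\eta_*\log(1+\theta)}$.

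(b) Put $G_s^2=\frac1p\sum_j\sup_xg_{j,s}(x)^2$. We have $w_{j,s}/\bar w_s\le R=\min\{p,1+\theta\}$. Lemma~\ref{loc}(ii),(iii) therefore give, at every test point,
\[
d_s=\frac1p\sum_j\frac{w_{j,s-1}w_{j,s}}{\bar w_{s-1}\bar w_s}g_{j,s}^2\le R^2G_s^2,\qquad
q_s=\frac1p\sum_j\frac{w_{j,s}}{\bar w_s}\frac{\Delta w_{j,s}}{w_{j,s}}\le\frac{RG_s}{\sigma_e}.
\]
Inserting these in \eqref{bdd} and using $(h*G)_t^2\le\eta_*(h*G^2)_t$ yields
\begin{equation}\label{unif}
\sup_x|\eps_{i,t}(x)|\le\frac{4R(\bar y+3\bar\mu)}{\sigma_e}\sqrt{\eta_*(h*G^2)_t}.
\end{equation}
By Lemma~\ref{loc}(i), $g_{j,s}(x)\to0$ for each $x$, and $|g_{j,s}(x)-g_{j,s}(x')|\le\|\kappa_x-\kappa_{x'}\|$. An equicontinuous sequence that tends to zero pointwise on a compact set does so uniformly. Thus $G_s\to0$, and $(h*G^2)_t\to0$ because $h$ is summable.

(c) For $g\in C^1[0,D]$ and $\ell>0$,
\[
\sup g^2\le\frac1D\int_0^Dg^2+2\int_0^D|gg'|\le\int_0^D\Big[\Big(\frac1D+\frac{\sqrt2}\ell\Big)g^2+\frac\ell{\sqrt2}(g')^2\Big].
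\]
Apply this in each coordinate in turn. With $\partial_S=\prod_{k\in S}\partial_k$, we get
\[
\sup_\mX g^2\le\sum_{S\subset\{1,\dots,n_x\}}\ \prod_{k\notin S}\Big(\frac1{D_k}+\frac{\sqrt2}{\ell_k}\Big)\prod_{k\in S}\frac{\ell_k}{\sqrt2}\int_\mX(\partial_Sg)^2 .
\]
For the SE kernel, $\partial_Sg(x)=\langle g,\partial_S\kappa_x\rangle$, where the last derivative is taken in $x$, and $\|\partial_S\kappa_x\|^2=\sigma_f^2\prod_{k\in S}(2/\ell_k^2)$. Take $g=g_{j,s}$, sum over $s$, and use Lemma~\ref{loc}(i) under the integral. This gives $\sum_sG_s^2\le\sigma_f^2\Lambda$, so \eqref{unif} implies \eqref{sup}.

For the remaining claim we use the following bound \cite[Theorem~5]{srinivas}. For the SE kernel on a box, the Gram matrix $K$ of any $n$ points satisfies
\[
\log\det(I+\sigma_e^{-2}K)\le C\log^{n_x+1}(n+1),
\]
where $C$ depends only on $\mX$, $\kappa$ and $\sigma_e$. By Lemma~\ref{loc}(iii),
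\[
q_{j,s}:=\frac{\Delta w_{j,s}}{w_{j,s}}\le\frac{u_{j,s}}{\sigma_e^2+u_{j,s}}\le\log(1+u_{j,s}/\sigma_e^2).
\]
Choose any $n$ times. Discarding all other samples can only increase the $u_{j,s}$ at these times, and the logarithms then add up to the log determinant above. So the $n$th largest of the numbers $q_{j,s}$, $s\ge1$, is at most $Cn^{-1}\log^{n_x+1}(n+1)$. Hence $\sum_sq_{j,s}^{3/2}\le\Gamma$ for a finite $\Gamma$ depending only on $\mX$, $\kappa$ and $\sigma_e$. Since $q_s\le\max_jq_{j,s}$ and $p\le\sqrt{\eta_*}$,
\begin{equation}\label{gam}
\sum_t\min\{1,(h*q)_t\}^2\le\sum_t(h*q)_t^{3/2}\le\eta_*^{3/2}p\,\Gamma\le\Gamma\eta_*^2 .
\end{equation}
Now \eqref{bdd} gives the claim with $C_0=8\sqrt\Gamma$. \hfill$\blacksquare$

\subsection*{E. Proof of Theorem~\ref{any}}

By Lemma~\ref{loc}(iv), $\sum_{s\le T}z_{j,s}^2\le T\bar y_T^2/\sigma_e^2$ for every $j$. Since $\mu_{j,t}=\sum_{s\le t}z_{j,s}g_{j,s}$, Lemma~\ref{loc}(i) gives $|\mu_{j,t}|\le\sigma_f\sqrt T\bar y_T/\sigma_e$ for $t\le T$. The same bound holds for $\tilde\mu_t$. Sum \eqref{master} over $t\le T$ and use Cauchy--Schwarz and \eqref{budget}:
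\[
\sum_{t\le T}|\eps_{i,t}|\le4\sqrt{\eta_*T\bar y_T^2/\sigma_e^2}\sqrt{\eta_*\sigma_f^2}+8\,\frac{\sigma_f\sqrt T\bar y_T}{\sigma_e}\,\eta_*L_T .
\]
The variance bound follows by summing \eqref{mastervar}. \hfill$\blacksquare$

\subsection*{F. Proof of Theorem~\ref{noise}}

Under Assumption~\ref{A4}, the second moment of any linear combination of field values and noise variables is at most $\nu^2$ times its value under the prior model. For $f\in\mH$ this is the Cauchy--Schwarz inequality in $\mH$. By \eqref{white}, for deterministic coefficients $c_s$,
\begin{equation}\label{mom}
\E\Big(\sum_sc_sz_{j,s}\Big)^2\le\nu^2\sum_sc_s^2,\qquad
\E\mu_{j,t}^2\le\nu^2\sigma_f^2,\qquad
\E(\mu_{j,t}-f(x^*))^2\le\nu^2\Sigma_{j,t}.
\end{equation}
The precisions are deterministic, so also $\E\tilde\mu_t^2\le\nu^2\sigma_f^2$.

Let $\sigma_n>0$ and $w_-=(\sigma_f^2+\sigma_n^2)^{-1}$. Then $\xi^{[2]}_{i,t+1}\ge w_-$ and $\sum_s\Delta w_{j,s}\le\theta w_-$. By \eqref{unroll},
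\[
\xi^{[2]}_{i,t+1}\eps_{i,t}=\sum_j\sum_{s\le t}\Psi_{ij}(t,s)\big[w_{j,s-1}g_{j,s}z_{j,s}+(\mu_{j,s}-\tilde\mu_t)\Delta w_{j,s}\big].
\]
Use the norm $(\frac1p\sum_{i,t}\E(\cdot)^2)^{1/2}$ and put $\gamma=2\sqrt{\eta_*}/(5p)$. Lemma~\ref{net} gives $\frac1p\sum_{i}\sum_{t\ge s}\Psi_{ij}(t,s)^2\le\gamma^2$. For fixed $j$, the sum of the terms containing $z$ has norm at most $\nu\gamma\sqrt{\theta w_-}$, by \eqref{mom} and Lemma~\ref{loc}(ii). For fixed $(j,s)$, the other term has norm at most $2\nu\sigma_f\gamma\Delta w_{j,s}$. By the triangle inequality, the norm of $\eps$ is at most
\[
\frac{p\nu\gamma}{w_-}\big(\sqrt{\theta w_-}+2\sigma_f\theta w_-\big)=\tfrac25\sqrt{\eta_*}\,\nu\sigma_f\big(\sqrt{1+\theta}+2\theta\big)\le\sqrt{\eta_*}\,\nu\sigma_f(1+\theta).
\]

Now let $\sigma_n=0$, with the SE kernel on a box. The weights in \eqref{master} are deterministic, so \eqref{mom} gives
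\[
(\E\eps_{i,t}^2)^{1/2}\le4\nu\sqrt{\eta_*(h*d)_t}+8\nu\sigma_f\min\{1,(h*q)_t\}.
\]
This is square summable by \eqref{budget} and \eqref{gam}, neither of which involves the readings. In both cases $\sum_t\eps_{i,t}^2<\infty$ almost surely.

Finally, for $\sigma_n=0$, convexity and \eqref{mom} give
\[
\E(\tilde\mu_t-f(x^*))^2\le\nu^2/\bar w_t\le p\nu^2\min_j\Sigma_{j,t}(x^*).
\]
As in Part D, $g_{j,t}\to0$ uniformly, and hence $u_{j,t}\to0$. Also $\Sigma_{j,t-1}(x^*)^{1/2}\le u_{j,t}^{1/2}+\|\kappa_{x^*}-\kappa_{x_{j,t}}\|$. If $x_{j,t}\to x^*$ along a subsequence, the nonincreasing sequence $\Sigma_{j,t}(x^*)$ therefore tends to zero. Together with $\E\eps_{i,t}^2\to0$, this proves the last claim. \hfill$\blacksquare$

\subsection*{G. Proof of Theorem~\ref{sparse}}

By induction, $0\preceq P_t\preceq I$, and both $\mu_t$ and the range of $I-P_t$ lie in the stored span.

(a) Suppose that the newest point is deleted at time $t$, and put $\psi=\Pi\kappa_{x_t}$. The operator $P_{t-1}$ commutes with $\Pi$ and is the identity on its kernel. Hence the combined step is \eqref{rec} with $g_t$ replaced by $\Pi g_t$, and
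\[
\Pi g_t=\frac{P_{t-1}\psi}{\sqrt{\sigma_e^2+u_t}},\qquad
u_t=\|\kappa_{x_t}-\psi\|^2+\langle\psi,P_{t-1}\psi\rangle,\qquad
\mu_{t-1}(x_t)=\langle\mu_{t-1},\psi\rangle .
\]
This is the exact Gaussian update for the feature $\psi$ and the noise variance $\sigma_e^2+\|\kappa_{x_t}-\psi\|^2$, an interpretation familiar from sparse GPR \cite{bui}.

The feature has norm at most $\sigma_f$ and the noise variance is at least $\sigma_e^2$. So the proofs of Lemma~\ref{loc}(i),(ii),(iv) apply, with these features and variances in \eqref{info} and \eqref{white}. The proof of (iii) applies with $\psi$ in place of $\kappa_{x_t}$, because $(\Pi g_t)(x_t)=\langle\psi,P_{t-1}\psi\rangle/\sqrt{\sigma_e^2+u_t}$. Lemma~\ref{ratio}, Theorem~\ref{main}(a),(b) and Theorem~\ref{any} use the local models only through \eqref{rec}, the definition of $z_t$ and Lemma~\ref{loc}.

(b) All precisions lie in $[w_-,\sigma_n^{-2}]$, where $w_-=(\sigma_f^2+\sigma_n^2)^{-1}$. So the modified denominator is at least as close to $\bar w_t$ as $\xi^{[2]}_{i,t+1}$ is. By \eqref{unroll} and Lemma~\ref{net},
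\[
|\eps_{i,t}|\le\frac1{p\,w_-}\sum_j(h^0*J_j)_t,\qquad J_{j,s}=|\Delta(w\mu)_{j,s}|+\bar\mu|\Delta w_{j,s}| .
\]
At a swap, $J_{j,s}\le3\bar\mu\sigma_n^{-2}$. At any other step, Lemma~\ref{loc}(ii) gives $J_{j,s}\le\bar z\sqrt{\Delta w_{j,s}}+2\bar\mu\Delta w_{j,s}$, with $\bar z$ as in Part D. On an interval without swaps the $\Delta w_{j,s}$ are nonnegative and sum to at most $\theta w_-$. Thus $J_j$ has $\ell^2$ norm at most $\sigma_n^{-2}(\bar z\sigma_f+2\bar\mu)$ there.

Up to time $T$ there are at most $S_T+1$ maximal intervals of this kind. The $\ell^2$ norm of $J_j$ on $[1,T]$ is therefore at most $\sigma_n^{-2}(\bar z\sigma_f+5\bar\mu)\sqrt{1+S_T}$. Young's inequality and $\sigma_n^{-2}/w_-=1+\theta$ finish the proof. \hfill$\blacksquare$

\subsection*{H. Proof of Theorem~\ref{lower}}

Let $\mathcal L$ be the Laplacian of the path on $V$. Take $A(t)=I-\varphi\mathcal L$ if $B$ divides $t$, and $A(t)=I$ otherwise. Assumptions \ref{A1} and \ref{A2} hold. The vector $v_j=\cos(\pi(j-\frac12)/p)$ is an eigenvector of $I-\varphi\mathcal L$ with eigenvalue $\lambda=1-4\varphi\sin^2(\pi/2p)$, and
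\[
\one^Tv=0,\qquad v_1\ge1/\sqrt2,\qquad \|v\|_1\ge\|v\|_2^2=p/2 .
\]
Put $n=2B\lfloor p^2/(10\varphi)\rfloor\ge\eta_*/70$. We have $1-\lambda\le\min\{2/3,\,10\varphi/p^2\}$, and $1-a\ge3^{-3a/2}$ for $a\in[0,2/3]$. Hence
\begin{equation}\label{slow}
\lambda^{n/B}\ge1/27 .
\end{equation}
So any product of at most $n$ consecutive matrices multiplies $v$ by a factor of at least $1/27$.

(a) \emph{Paths.} All robots use $x_t=(-1)^t\delta$. Then they share one precision $w_t$, and $\xi^{[2]}_{i,t+1}=w_t$. The functions $\psi_\pm=(\kappa_\delta\pm\kappa_{-\delta})/2$ are orthogonal, $\|\psi_\pm\|^2=\sigma_f^2(1\pm e^{-4\delta^2})/2$, and $\kappa_{x_t}=\psi_++(-1)^t\psi_-$. For large $T$ choose $\delta>0$ so that $\|\psi_-\|^2=\sigma_e^2/T$, and put $\hat\psi=\psi_-/\|\psi_-\|$. Since $\psi_-(1)=\sigma_f^2e^{-1-\delta^2}\sinh2\delta$, we have
\[
\hat\psi(1)\to\sqrt2\,\sigma_f/e>\sigma_f/2\qquad(T\to\infty).
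\]

\emph{Readings.} Take $\lfloor T/4n\rfloor$ consecutive blocks of length $2n$, the last one ending at $T$. On each block let $\beta_t$ equal a sign during the first $n$ steps and the opposite sign during the rest. The signs are chosen below. Put $\beta_t=0$ outside the blocks, and $y_{j,t}=\bar yv_j(-1)^t\beta_t$. Then $\tilde\mu_t=0$, and by \eqref{info},
\[
\mu_{j,t}=\bar yv_j\sigma_e^{-2}P_t\Big[\psi_+\sum_{s\le t}(-1)^s\beta_s+\psi_-\sum_{s\le t}\beta_s\Big].
\]
As $n$ is even, the two sums are bounded by $1$ and $n$ in absolute value, and both vanish outside the blocks.

\emph{Local models.} The constants in $\mathcal O(\cdot)$ below do not depend on $T$, $t$ or the signs. The operator $P_t$ is the identity on the orthogonal complement of $\psi_\pm$. In the normalized basis $\psi_+,\psi_-$, the matrix of $P_t^{-1}$ has diagonal entries $1+t\|\psi_+\|^2/\sigma_e^2$ and $1+t/T$, and off-diagonal entries $\mathcal O(T^{-1/2})$. For $T/2\le t\le T$ its inverse is $\operatorname{diag}(0,(1+t/T)^{-1})+\mathcal O(1/T)$. Therefore, uniformly in $x$,
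\begin{equation}\label{asy}
\mu_{j,t}(x)=\bar yv_j\Big[\frac{\hat\psi(x)\sum_{s\le t}\beta_s}{\sigma_e\sqrt T(1+t/T)}+\mathcal O(1/T)\Big],\qquad
\Sigma_{j,t}(1)=c_T+\frac{\hat\psi(1)^2}{1+t/T}+\mathcal O(1/T),
\end{equation}
where $c_T\ge0$ does not depend on $t$. All means are $\mathcal O(T^{-1/2})$, so Assumption~\ref{A3} holds for large $T$. Also, at $x^*=1$, $w_s/w_t=1+\mathcal O(1/T)$ for $s,t\in[T/2,T]$ with $|s-t|\le n$.

\emph{One block.} Suppose that only the block $(t',t'+2n]$ has nonzero readings, with positive sign. Write $r^{[1]}_{j,s}=v_j\rho_s$, so that $\rho_s=0$ for $s\le t'$. For large $T$ and $t'<s\le t\le t'+n$, \eqref{asy} gives
\[
\frac{\Delta\rho_s}{w_t}=\frac{\bar y\hat\psi(1)}{\sigma_e\sqrt T(1+t'/T)}+\mathcal O(1/T)\ge\frac{\bar y\sigma_f}{4\sigma_e\sqrt T}.
\]
By \eqref{unroll} and \eqref{slow}, $\eps_{1,t}\ge(t-t')\bar y\sigma_f/(108\sqrt2\,\sigma_e\sqrt T)$ for these $t$. The sum of $|\eps_{1,t}|$ over the block is thus at least
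\begin{equation}\label{block}
\frac{n^2\bar y\sigma_f}{216\sqrt2\,\sigma_e\sqrt T}.
\end{equation}

\emph{All blocks.} For fixed paths, the error is a causal linear function of the readings. Choose the signs in order of time. Since $|a+b|+|a-b|\ge2|b|$, one of the two signs makes the sum over the current block at least \eqref{block}, whatever the earlier blocks contribute. For large $T$ there are at least $T/(5n)$ blocks, which gives the second inequality in (a). The first is Cauchy--Schwarz.

(b) Take $f=(\kappa_1-\kappa_{-1})/\|\kappa_1-\kappa_{-1}\|$, so that $f(\pm1)=\pm\sigma_f\sqrt{(1-e^{-4})/2}$. Robot $j$ stays at $s_j=1$ if $v_j\ge0$, and at $s_j=-1$ otherwise. At $x^*=0$ all robots share one precision $w_t$, and
\[
\E\mu_{j,t}=s_jm_t,\qquad m_t=\frac{f(1)}e\,\frac{t\sigma_f^2}{t\sigma_f^2+\sigma_e^2}.
\]
The sequence $w_tm_t$ increases from zero, and the matrices $A(t)$ are symmetric. So \eqref{unroll}, \eqref{slow} and $\one^Tv=0$ give $\sum_iv_i\E\eps_{i,t}\ge\|v\|_1m_1/27$ for $1\le t\le n$. By Cauchy--Schwarz, $\frac1p\sum_i\E\eps_{i,t}^2\ge\frac12(m_1/27)^2$. Summing over $t\le n$ proves (b).

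(c) The two robots follow the same path and record opposite readings. At $x^*=1$ we then have $\tilde\mu_t=0$ and $\eps_{1,t}=\mu_{1,t}-(w_{t-1}/w_t)\mu_{1,t-1}$. If the sample at time $t$ is taken at $x^*$ and reads $0$, then \eqref{rec} gives
\begin{equation}\label{jump}
\eps_{1,t}=-\frac{\sigma_n^2u}{(\sigma_e^2+u)(\sigma_n^2+u)}\,\mu_{1,t-1}(1),\qquad u=\Sigma_{1,t-1}(1).
\end{equation}
We show that any finite history can be extended so that $|\mu_1(1)|$ becomes arbitrarily large while $\Sigma_1(1)$ stays above a positive number depending only on that history.

Let $k(x,x')=\langle\kappa_x,P\kappa_{x'}\rangle$ be the posterior covariance after the history, and let $F$ be a Gaussian process with this covariance. The kernel $k$ is smooth, and it is strictly positive definite because $P$ is invertible. Hence $H(x)=k(1,x)/\sqrt{k(x,x)}$ has a strict maximum at $x=1$, and $H'(x_0)\ne0$ for some $x_0\in(-1,1)$. Differentiation gives
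\[
\operatorname{Cov}\big(F(1),F'(x_0)\mid F(x_0)\big)=\sqrt{k(x_0,x_0)}\,H'(x_0)\ne0 .
\]
Let robot $1$ record $+1$ at $x_0+N^{-1/2}$ and $-1$ at $x_0-N^{-1/2}$, each $N$ times. This is equivalent to two observations with independent noise. The half-sum of the two field values is observed as $0$, with noise variance $\sigma_e^2/(2N)$. Their difference quotient is observed as $\sqrt N$, with noise variance $\sigma_e^2/2$.

As $N\to\infty$, the joint covariance of $F(1)$ and these two observations tends to that of $F(1)$, $F(x_0)$ and $F'(x_0)$ plus independent noise. The limit is nonsingular. So $\Sigma_1(1)$ has a positive limit, and $\mu_1(1)/\sqrt N$ has a nonzero limit because the conditional covariance above is nonzero.

By \eqref{jump}, one further sample at $x^*$ makes $|\eps_{1,t}|$ as large as we wish. Repeating the construction with targets $1,2,3,\dots$ gives the required run. \hfill$\blacksquare$

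\end{document}
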